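# An elementary proof of exact inference in structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured prediction, the labels of all nodes of a graph are inferred together from noisy observations on its edges and nodes. Bello and Honorio (2019) proved that a semidefinite relaxation recovers binary labels exactly, up to sign, with a failure probability controlled by the edge expansion and the maximum degree of the graph. We give a short proof of their theorem from first principles. It needs no duality, eigenvalue perturbation bound, trace inequality or matrix concentration theorem. The probabilistic step compares two sets of corrupted edges that differ in a single edge, and the comparison reduces to Chebyshev's sum inequality. The resulting error bound is smaller than the original one for every graph and noise level.

## 1 Introduction

Many prediction tasks, such as segmenting an image or clustering a social network, ask for a collection of labels that depend on one another. These dependencies are commonly encoded in a graph, and inference then means maximizing a score with one term per node and one per edge. This maximization is NP-hard in general, which motivates the study of instances drawn from a generative model.

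Globerson et al. (2015) proposed a model in which every edge and node is observed once through independent sign noise, and they studied the Hamming error on grids. Foster et al. (2018) treated further families of graphs through tree decompositions. Bello and Honorio (2019) asked when the error can be made zero in polynomial time. Their main result (Theorem 2 there) concerns a connected graph with $n$ nodes, edge expansion $\phi$ and maximum degree $\Delta$, under edge noise $p$. It states that a semidefinite program (SDP) recovers the labels up to sign with probability at least $1-\epsilon_1$, where

$$
\epsilon_1=2n\exp\left(\frac{-3(1-2p)^2\phi^4}{1536\,\Delta^3p(1-p)+32(1-2p)(1-p)\,\phi^2\Delta}\right). \tag{1}
$$

The closest earlier result is that of Abbe et al. (2014, Theorem 5.3), who analyzed the same SDP on regular graphs. Later, Lee et al. (2021) studied the information-theoretic limits of the model, and Zheng and Honorio (2026) studied approximate recovery by a spectral method.

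The proof of Bello and Honorio builds a dual certificate and splits it into three matrices. One is handled by an extension of Cheeger's inequality to signed Laplacians, and the other two by the matrix Bernstein inequality. This argument can be shortened by quoting the ordinary Cheeger inequality and applying a matrix Bernstein or Chernoff bound once. The main difficulty then sits inside that bound. Its standard proofs rest on the Golden–Thompson inequality (Ahlswede and Winter, 2002), on Lieb's concavity theorem (Lieb, 1973; Tropp, 2012), or on matrix Stein pairs and a mean value trace inequality (Mackey et al., 2014).

We show that none of these tools is needed. Corrupting one more edge changes the relevant matrix by a rank-one term, whose effect can be bounded by multiplying out a power (Lemma 2). The probability estimate then follows by reindexing a finite sum. The only facts we take for granted are the spectral theorem and the Cauchy–Schwarz and Markov inequalities. We obtain the failure probability $(n-1)(4p(1-p))^{\phi^2/(8\Delta)}$, which is always below (1).

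Several ingredients come from earlier work:

- The positivity condition for exactness of the SDP appears in Abbe et al. (2014) and Bandeira (2018).
- Lemma 1 is the level-set argument behind the discrete Cheeger inequality (Dodziuk, 1984; Mohar, 1989).
- Our coordinates for the edges are those of Spielman and Srivastava (2011).
- The trace moment generating function is due to Ahlswede and Winter (2002). Bounding its derivative follows Chatterjee (2007) and Mackey et al. (2014).
- Our reindexing is a matrix form of the Stein identity for the binomial law (Ehm, 1991). It is related to the size-bias method of Ghosh and Goldstein (2011).

The contribution is the proof. Lemma 2 and the improved bound could also be deduced from Lieb's theorem, but we are not aware of an earlier derivation by the direct argument given here.

## 2 Notation and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $\exp(A)=\sum_{k\ge0}A^k/k!$. The notation $A\succeq0$ means that $A$ is symmetric and positive semidefinite.

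Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and maximum degree $\Delta$. Each edge $e=(i,j)$ is listed once, with an arbitrary orientation. For $x\in\mathbb R^n$, put

$$
Q(x)=\sum_{(i,j)\in\mathcal E}(x_i-x_j)^2 .
$$

The unknown labeling is $y^*\in\{-1,+1\}^n$, and the noise levels are $p,q\in(0,1/2)$. Each edge is *bad* independently with probability $p$. Set $z_e=-1$ if $e$ is bad and $z_e=+1$ otherwise. We observe the symmetric matrix $X$ with $X_{ij}=z_e\,y_i^*y_j^*$ for $e=(i,j)\in\mathcal E$, and with zeros off the edges. We also observe $c\in\{-1,+1\}^n$, obtained from $y^*$ by flipping each entry independently with probability $q$. The task is to recover $y^*$ from $X$ and $c$.

## 3 On Exact Recovery of Labels

We analyze the two-stage procedure of Bello and Honorio. The first stage finds the pair $\{y^*,-y^*\}$ from $X$ and is the subject of the main theorem. The second stage uses $c$ to choose the sign.

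### 3.1 First Stage

**Definition 1 (Edge expansion).** For $S\subset\mathcal V$, let $\mathcal E(S,S^C)$ be the set of edges with exactly one endpoint in $S$. The edge expansion, or Cheeger constant, of $\mathcal G$ is

$$
\phi=\min_{1\le|S|\le n/2}\frac{|\mathcal E(S,S^C)|}{|S|}.
$$

Connectivity gives $\phi>0$, and taking $|S|=1$ gives $\phi\le\Delta$. Expansion is used only to show that no single edge accounts for much of $Q$.

**Lemma 1.** *Let $R=4\Delta/\phi^2$. Then $(x_a-x_b)^2\le R\,Q(x)$ for all $x\in\mathbb R^n$ and all nodes $a,b$.*

*Proof.* Adding a constant to $x$ changes neither side, so assume that $0$ is a median of its entries. Put $w_i=x_i|x_i|$. Let $S_t=\{i:w_i>t\}$ for $t>0$ and $S_t=\{i:w_i<t\}$ for $t<0$. Then $|S_t|\le n/2$, so $\phi|S_t|\le|\mathcal E(S_t,S_t^C)|$.

Node $i$ lies in $S_t$ for a set of $t$ of length $x_i^2$, and edge $(i,j)$ is cut for a set of $t$ of length $|w_i-w_j|$. Integrating over $t$ and applying Cauchy–Schwarz,

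$$
\phi\|x\|^2\le\sum_{(i,j)\in\mathcal E}|w_i-w_j|\le\sum_{(i,j)\in\mathcal E}|x_i-x_j|\,(|x_i|+|x_j|)\le\sqrt{Q(x)}\,\sqrt{2\Delta}\,\|x\| .
$$

Hence $(x_a-x_b)^2\le2\|x\|^2\le4\Delta\,Q(x)/\phi^2$. ∎

The first stage relaxes the maximization of $y^\top Xy$ over $y\in\{-1,+1\}^n$ to the SDP

$$
\max_Y\ \langle X,Y\rangle\quad\text{subject to}\quad Y_{ii}=1\ \text{ for all } i,\qquad Y\succeq0. \tag{2}
$$

The next lemma bounds the effect of one additional bad edge.

**Lemma 2.** *For every matrix $A\succeq0$ and every vector $v$,*

$$
v^\top\exp(A+vv^\top)\,v\ \le\ \exp(\|v\|^2)\ v^\top\exp(A)\,v .
$$

*Proof.* Let $m_k=v^\top A^kv\ge0$. In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i\ge0$, we have Chebyshev's sum inequality

$$
m_0m_{k+l}-m_km_l=\frac12\sum_{i,j}v_i^2v_j^2(\lambda_i^k-\lambda_j^k)(\lambda_i^l-\lambda_j^l)\ge0 .
$$

Now multiply out $v^\top(A+vv^\top)^kv$. A term in which $vv^\top$ is chosen $r$ times equals $m_{k_0}m_{k_1}\cdots m_{k_r}$ with $k_0+\dots+k_r=k-r$, so it is at most $m_0^{\,r}m_{k-r}$. Therefore

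$$
v^\top(A+vv^\top)^kv\le\sum_{r=0}^k\binom kr m_0^{\,r}m_{k-r}=v^\top(A+\|v\|^2I)^kv .
$$

Divide by $k!$ and sum over $k$. ∎

We can now prove the theorem of Bello and Honorio, with a smaller error term.

**Theorem 1.** *The matrix $y^*y^{*\top}$ is the unique optimal solution of (2) with probability at least $1-\epsilon$, where*

$$
\epsilon=(n-1)\bigl(4p(1-p)\bigr)^{\phi^2/(8\Delta)}\ \le\ \epsilon_1 .
$$

*In that event, the first column of the solution is $y^*$ or $-y^*$.*

*Proof.* We first reduce exactness to an eigenvalue bound, and then estimate the probability of that bound.

**Choosing coordinates.** Since $\mathcal G$ is connected, the vectors $(x_i-x_j)_{(i,j)\in\mathcal E}$ with $x\in\mathbb R^n$ form a subspace of $\mathbb R^{\mathcal E}$ of dimension $n-1$. Take a matrix whose columns are an orthonormal basis of this subspace, and call its rows $v_e^\top$. Then $\sum_ev_ev_e^\top=I_{n-1}$. The equations

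$$
x_i-x_j=v_e^\top u\qquad\text{for all } e=(i,j)\in\mathcal E
$$

assign to each $x$ a vector $u\in\mathbb R^{n-1}$ with $\|u\|^2=Q(x)$, and every $u$ arises in this way. For $u=v_e$, Lemma 1 gives $\|v_e\|^4\le R\|v_e\|^2$. Thus $\|v_e\|^2\le R$.

For $B\subseteq\mathcal E$, let $M_B=\sum_{e\in B}v_ev_e^\top$, and write $M$ for this matrix when $B$ is the set of bad edges. Then

$$
\sum_{e=(i,j)\in\mathcal E}z_e(x_i-x_j)^2=\|u\|^2-2u^\top Mu . \tag{3}
$$

**The SDP is exact if $\lambda_{\max}(M)<1/2$.** In this case (3) is positive for every nonconstant $x$. Let $Y$ be feasible. The matrix with entries $y_i^*y_j^*Y_{ij}$ is positive semidefinite, so it equals $\sum_kx^{(k)}x^{(k)\top}$ for some vectors $x^{(k)}$. Its diagonal entries are $1$, so

$$
2-2y_i^*y_j^*Y_{ij}=\sum_k\bigl(x_i^{(k)}-x_j^{(k)}\bigr)^2\qquad\text{for all } i,j. \tag{4}
$$

Multiplying by $z_e$ and summing over the edges gives

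$$
\langle X,y^*y^{*\top}\rangle-\langle X,Y\rangle=\sum_k\ \sum_{e=(i,j)\in\mathcal E}z_e\bigl(x_i^{(k)}-x_j^{(k)}\bigr)^2 . \tag{5}
$$

The right side is positive unless every $x^{(k)}$ is constant, and in that case (4) gives $Y=y^*y^{*\top}$.

**Flipping one edge.** The set of bad edges equals $B$ with probability $\pi(B)=p^{|B|}(1-p)^{|\mathcal E|-|B|}$. Note that $(1-p)\,\pi(B\cup\{e\})=p\,\pi(B)$ for $e\notin B$. Let $f(s)=\mathbb E\operatorname{Tr}\exp(sM)$, so that $f'(s)=\mathbb E\operatorname{Tr}(M\exp(sM))$. For $s>0$,

$$
\begin{aligned}
(1-p)f'(s)&=(1-p)\sum_B\pi(B)\sum_{e\in B}v_e^\top\exp(sM_B)\,v_e\\
&=p\sum_B\pi(B)\sum_{e\notin B}v_e^\top\exp(sM_B+s\,v_ev_e^\top)\,v_e\\
&\le p\exp(sR)\sum_B\pi(B)\sum_{e\notin B}v_e^\top\exp(sM_B)\,v_e\\
&=p\exp(sR)\,\bigl(f(s)-f'(s)\bigr).
\end{aligned}
$$

The second line renames $B\setminus\{e\}$ as $B$. The third is Lemma 2 with $A=sM_B$ and $v=\sqrt s\,v_e$. The fourth uses $\sum_{e\notin B}v_ev_e^\top=I-M_B$.

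Rearranging, and then integrating from $f(0)=n-1$, we get

$$
\frac{f'(s)}{f(s)}\le\frac{p\exp(sR)}{1-p+p\exp(sR)},\qquad f(s)\le(n-1)\bigl(1-p+p\exp(sR)\bigr)^{1/R}.
$$

If $\lambda_{\max}(M)\ge1/2$, then $\operatorname{Tr}\exp(sM)\ge\exp(s/2)$. Choose $s>0$ with $\exp(sR)=(1-p)/p$. By Markov's inequality,

$$
P\bigl(\lambda_{\max}(M)\ge1/2\bigr)\le\exp(-s/2)f(s)\le(n-1)\bigl(4p(1-p)\bigr)^{1/(2R)}=\epsilon .
$$

**Comparing with (1).** Since $\Delta\ge\phi$ and $p<1/2$, the denominator in (1) is at least $32\phi^2\Delta(1-p)(1+46p)\ge32\phi^2\Delta$. Also, $4p(1-p)=1-(1-2p)^2\le\exp(-(1-2p)^2)$. Hence

$$
\epsilon\le n\exp\left(-\frac{(1-2p)^2\phi^2}{8\Delta}\right)\le2n\exp\left(-\frac{3(1-2p)^2\phi^2}{32\Delta}\right)\le\epsilon_1 .\qquad∎
$$

The algorithm is unchanged, so recovery takes polynomial time as in Bello and Honorio (2019). Appendix A.1 checks that solving (2) to finite precision is enough.

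**Remark 1.** The probability estimate holds for any $R$ such that $(x_i-x_j)^2\le R\,Q(x)$ for all $x$ and all edges $(i,j)$. The least such $R$ is the largest effective resistance of an edge. For any such $R$, the first stage fails with probability at most

$$
(n-1)\bigl(4p(1-p)\bigr)^{1/(2R)}\le n\exp\left(-\frac{(1-2p)^2}{2R}\right). \tag{6}
$$

### 3.2 Second Stage

This stage is the same as in Bello and Honorio (2019, Theorem 3), and we recall it for completeness. Among the two candidates $y\in\{y^*,-y^*\}$, output the one with the larger value of $c^\top y$.

Hoeffding's inequality (Hoeffding, 1963) states that a sum of $n$ independent variables with values in $[-1,1]$ falls at least $t\ge 0$ below its mean with probability at most $\exp(-t^2/(2n))$. The score $c^\top y^*$ is such a sum, with mean $n(1-2q)$. So the two stages together return $y^*$ with probability at least $1-\epsilon-\exp(-n(1-2q)^2/2)$.

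## 4 Examples of Graphs for Exact Recovery

We revisit the three families considered by Bello and Honorio. The proofs are in Appendix A.

The first family consists of graphs perturbed by random edges, as in Krivelevich et al. (2015). Bello and Honorio add each edge with probability $(\log^8n)/n$. By Remark 1, a single logarithm suffices, whatever the initial graph.

**Corollary 1 (Perturbed graphs).** *Let $512(1-2p)^{-2}\log n\le d\le n$. Start from any graph on $n$ nodes, add each possible edge independently with probability $d/n$, and generate the observations on the resulting graph. Then the first stage succeeds with probability at least $1-3/n$.*

**Corollary 2 (Complete graphs).** *On the complete graph with $n$ nodes, the first stage fails with probability at most $(n-1)(4p(1-p))^{n/4}$.*

**Corollary 3 (Expanders).** *Let $\mathcal G$ be $d$-regular with $\phi\ge hd$ for some $h>0$. If $d\ge16\,h^{-2}(1-2p)^{-2}\log n$, then the first stage succeeds with probability at least $1-1/n$.*

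## 5 Concluding Remarks

The theorem of Bello and Honorio follows from three elementary facts. The objective gap of the SDP is a signed sum of squares over the edges. Expansion limits the share of any one edge in the unsigned sum to $R=4\Delta/\phi^2$. Flipping one edge then shows that $\mathbb E\operatorname{Tr}\exp(sM)$ obeys, as an inequality, the differential equation of a binomial moment generating function.

The resulting sufficient condition for recovery is $(1-2p)^2\phi^2/\Delta\ge(8+\delta)\log n$ for a fixed $\delta>0$. By comparison, for fixed $p$ the bound (1) tends to zero only when the smaller quantity $\phi^4/\Delta^3$ is at least of order $\log n$.

## References

Abbe, E., Bandeira, A. S., Bracher, A. and Singer, A. (2014). Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Transactions on Network Science and Engineering* 1. arXiv:1404.4749.

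Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48.

Bandeira, A. S. (2018). Random Laplacian matrices and convex relaxations. *Foundations of Computational Mathematics* 18. arXiv:1504.03987.

Bello, K. and Honorio, J. (2019). Exact inference in structured prediction. arXiv:1906.00451.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138.

Dodziuk, J. (1984). Difference equations, isoperimetric inequality and transience of certain random walks. *Transactions of the American Mathematical Society* 284.

Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. *Statistics & Probability Letters* 11.

Foster, D., Reichman, D. and Sridharan, K. (2018). Inference in sparse graphs with pairwise measurements and side information. *AISTATS*.

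Ghosh, S. and Goldstein, L. (2011). Concentration of measures via size-biased couplings. *Probability Theory and Related Fields* 149.

Globerson, A., Roughgarden, T., Sontag, D. and Yildirim, C. (2015). How hard is inference for structured prediction? *ICML*.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Krivelevich, M., Reichman, D. and Samotij, W. (2015). Smoothed analysis on connected graphs. *SIAM Journal on Discrete Mathematics* 29.

Lee, H., Bello, K. and Honorio, J. (2021). On the fundamental limits of exact inference in structured prediction. arXiv:2102.08895.

Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics* 11.

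Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability* 42. arXiv:1201.6002.

Mohar, B. (1989). Isoperimetric numbers of graphs. *Journal of Combinatorial Theory, Series B* 47.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing* 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12. arXiv:1004.4389.

Zheng, V. and Honorio, J. (2026). Provable guarantees for spectral structured prediction. arXiv:2609.18527.

## Appendix A: Detailed Proofs

Nothing in this appendix is used in the proof of Theorem 1.

### A.1 Finite Precision

Suppose that $\lambda_{\max}(M)<1/2$. As a quadratic form in $x$, (3) is given by a positive semidefinite integer matrix of norm at most $2n$, whose kernel consists of the constant vectors. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and so is at least $1$. Each nonzero eigenvalue is therefore at least $\gamma=(2n)^{-n}$. It follows that (3) is at least $\gamma(x_i-x_1)^2/2$ for every $i$.

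By (4) and (5), any feasible $Y$ with objective gap less than $\gamma$ satisfies $y_i^*y_1^*Y_{i1}>0$ for all $i$. The signs of its first column thus give $\pm y^*$. In the off-diagonal coordinates, the feasible set lies between the balls of radii $1/2$ and $n$ around $I$. The ellipsoid method (Grötschel et al., 1988) therefore finds such a $Y$ in time polynomial in $n$ and $\log(1/\gamma)=n\log(2n)$.

### A.2 Proof of Corollary 1

We use the scalar Chernoff bounds $P(Z\le\mu/2)\le\exp(-\mu/8)$ and $P(Z\ge2\mu)\le\exp(-\mu/3)$ for a binomial variable $Z$ with mean $\mu$. Let $\mathcal H$ be the graph formed by the randomly drawn edges.

For a set of $k\le n/2$ nodes, the cut in $\mathcal H$ has mean at least $kd/2$. It has fewer than $kd/4$ edges with probability at most $\exp(-kd/16)\le n^{-32k}$, and there are at most $n^k$ such sets. Each degree in $\mathcal H$ is dominated by a binomial variable with mean $d$, so it exceeds $2d$ with probability at most $\exp(-d/3)\le n^{-2}$. By the union bound, with probability at least $1-2/n$ the graph $\mathcal H$ has expansion at least $d/4$ and maximum degree at most $2d$. In particular, it is then connected.

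On this event, Lemma 1 applied to $\mathcal H$ holds with $R=128/d$ for all pairs of nodes. Including the edges of the initial graph only increases $Q$, so the same $R$ is valid for the union. By (6), the conditional failure probability is at most $n\exp(-(1-2p)^2d/256)\le1/n$. ∎

### A.3 Proof of Corollary 2

Let $\bar x$ be the mean of the entries of $x$. On the complete graph, $Q(x)=n\sum_i(x_i-\bar x)^2\ge\frac n2(x_a-x_b)^2$ for all $a,b$. Apply (6) with $R=2/n$. ∎

### A.4 Proof of Corollary 3

By Lemma 1, we may take $R=4/(h^2d)$ in (6). The failure probability is then at most $n\exp(-(1-2p)^2h^2d/8)\le1/n$. ∎
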